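# Learning Automata With Slowly Decreasing Steps Converge to Constant-Payoff Supports in Cooperative Games With Arbitrary Ties

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Independent learners in a cooperative game may stall at a mixed equilibrium. For vanishing step sizes, the standard arguments that exclude this require linear instability or generic payoffs, and both can fail when optimal joint actions overlap. We remove these requirements for the linear reward-inaction rule with step sizes of order $k^{-\beta}$ and any fully mixed start. If the agents share a binary reward that is not identically zero and $1/2<\beta<1$, their strategies converge almost surely at a polynomial rate, and all joint actions in the support of the limit have the same payoff. In weighted potential games with positive mean rewards, the same holds for the potential if $2/3<\beta<1$. The limit is a Nash equilibrium among the actions played infinitely often, though not necessarily in the whole game. Consequently, the automata almost surely solve every winnable win–lose game. With a maximal-reward indicator, they solve every deterministic cooperative game, except with a probability exponentially small in the inverse of the first step size. The proof rests on a measure that is exactly subinvariant for the stochastic algorithm in every game.

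**INDEX TERMS** Multi-agent reinforcement learning, independent learner, learning automata, potential game, degenerate saddle point.

## I. INTRODUCTION

In multi-agent reinforcement learning (MARL), an independent learner adjusts a distribution over its own actions without seeing the actions of its teammates. It needs no table of joint actions. In exchange, the agents must settle on compatible actions through the reward alone.

One family of methods replaces the reward by an indicator of whether the best reward so far has been attained. It includes FMRQ [1], the automaton method LA-OCA [2], and the CMARL-CD algorithm of Cui and Zhang [3]. The indicator turns the task into a win–lose game, in which the optimal joint actions win. For an ordinary differential equation (ODE) model of CMARL-CD, Cui and Zhang show that these joint actions are asymptotically stable if no two of them share a component. Overlapping optima are treated only by simulation. This leaves the question that motivates the whole family: do independent reinforcement learners coordinate from every start, whatever the shape of the winning set?

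The obstacle is degeneracy. Let three agents choose signs and win when their product is $+1$. If $z_i$ is the mean sign of agent $i$, the success probability is

$$u=\tfrac12(1+z_1z_2z_3). \tag{1}$$

Uniform play is a Nash equilibrium at which the Hessian vanishes, so linearization says nothing about it. Nor does sampling noise always help, since degenerate saddle points can attract a stochastic approximation with positive probability [4]. Perturbing the payoffs does not answer the question either, because the indicator creates ties by design.

We answer the question for the classical linear reward-inaction rule, also called Cross learning [5]. This is the automaton update behind [2], and it differs from the softmax update of [3]. Step sizes are of order $k^{-\beta}$, and the start is fully mixed.

1. In an arbitrary finite game with positive mean rewards and $0<\beta<1$, the strategies almost surely do not converge at a polynomial rate to a prescribed lower-dimensional subset of a face. A prescribed non-pure profile can be approached at best logarithmically fast (Theorem 1).
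2. With a nonzero common binary reward and $1/2<\beta<1$, the strategies converge almost surely, and the payoff is constant on the support of the limit. In weighted potential games with positive mean rewards and $2/3<\beta<1$, the same holds for the potential (Theorem 2). No assumption is made on ties or on the number of agents.
3. For $1/2<\beta<1$, every winnable win–lose game is solved almost surely. Deterministic cooperative games are solved with high probability when the first step is small (Corollaries 1–3).

The argument is based on volume. The algorithm cannot increase a density taken with respect to Lebesgue measure in log-ratio coordinates. This alone is insufficient, since probabilities that tend to zero occupy unbounded ranges in those coordinates. However, each action either is eventually abandoned or eventually keeps probability at least $k^{-3}$. Abandoned actions can be removed by a change of measure. The others supply only logarithmic volume, which cannot compensate for polynomial contraction toward a saddle point.

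Section II discusses earlier work, and Section III fixes the notation. Section IV presents the algorithm and the two theorems. Section V applies them to cooperative tasks, and Section VI concludes.

## II. RELATED WORK

Earlier analyses can be sorted by whether the sampling noise vanishes, and by how they treat mixed equilibria.

For automata with a small constant step, Narendra and Wheeler [6] showed that the expected common payoff increases, and Sastry, Phansalkar, and Thathachar [7] related the stable points of the limiting ODE to Nash equilibria. Persistent noise can itself exclude mixed limits. For exponential weights with a constant rate, d'Andrea, Gensbittel, and Renault [8] show that limits must have equalizing payoffs, a notion close to flatness below. For regularized learning with nondegenerate Brownian noise, Cauvin, Legacci, and Mertikopoulos [9] show that limits must be pure. In Theorem 2 the noise is square summable, so it does not by itself prevent mixed limits.

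For vanishing noise, the standard tool is Pemantle's theorem on linearly unstable points [10], used for reinforcement learning in games by Hopkins and Posch [11]. The closest general result is that of Kleinberg, Piliouras, and Tardos [12]. They show that multiplicative updates in congestion games lead to weakly stable equilibria, and that these are pure for generic costs. Weak stability is a second-order condition, which the uniform point of (1) satisfies. For independent gradient bandits with a common reward, Li, Lai, and Wang [13] recently proved first-order stationarity in general, and optimality under additional conditions on the reward table.

Other methods reach a team optimum through additional mechanisms, such as storing the best action [14] or synchronized exploration phases [15]. Our subject is what the plain reinforcement rule does.

Several ingredients have precedents. Volume preservation is classical for the replicator ODE [16], and it rules out asymptotic stability of mixed equilibria [17]. Lemma 2 is an exact counterpart for the stochastic algorithm. Contraction under a common sequence of outcomes is a basic device in Norman's theory of learning models [18]. Lamberton, Pagès, and Tarrès [19] determined when reward-inaction learning can abandon a good action. The use of the Łojasiewicz inequality [20] for stochastic gradient methods follows Tadić [21] and Dereich and Kassing [22].

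## III. PRELIMINARIES OF STOCHASTIC GAMES AND REPEATED GAMES

### A. STOCHASTIC GAMES

We consider finite-horizon cooperative stochastic games with finitely many states, actions, and observations. An observation may be the global state or a private history. A deterministic policy assigns an action to each stage and observation. At the end of an episode, all agents see the same return, normalized to $[0,1]$.

### B. REPEATED GAMES

Agent $i\in\{1,\dots,n\}$ has a finite action set $A_i$, and $A=\prod_iA_i$. When $a\in A$ is played, a reward vector $R\in[0,1]^n$ is drawn from a fixed law $Q(\cdot\mid a)$. Its mean is $(u_1(a),\dots,u_n(a))$. Functions on $A$ are extended multilinearly to mixed profiles $x=(x_{ib})$, and $|\cdot|$ is the maximum norm. We work in either of two settings.

* **Setting B.** All agents receive the same reward, which is 0 or 1. Its mean $u(a)$ is not identically zero.
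* **Setting P.** All mean rewards $u_i(a)$ are positive.

A game is a *weighted potential game* if there are a function $\Phi$ and weights $w_i>0$ such that $u_i(a)-w_i\Phi(a)$ does not depend on $a_i$. In Setting B we take $\Phi=u$ and $w_i=1$.

For nonempty sets $S_i\subseteq A_i$, let $S=\prod_iS_i$, and let $X_S$ be the face of profiles whose support is exactly $S$. Its dimension is $d(S)=\sum_i(|S_i|-1)$. Put $D=d(A)$.

A Borel set $B$ of profiles is *thin* if, for every $S$, the set $B\cap X_S$ is empty or has Hausdorff dimension less than $d(S)$. A profile in $X_S$ is *flat* if $\Phi$ is constant on $S$. A sequence converges *at a polynomial rate* if its distance to the limit is $O(k^{-\theta})$ for some $\theta>0$.

## IV. REWARD-INACTION LEARNING IN REPEATED GAMES

### A. FORMULATION OF THE ALGORITHM

After round $k$, agent $i$ updates

$$x_i(k+1)=x_i(k)+\gamma_kR_i(k)\big(e_{a_i(k)}-x_i(k)\big), \tag{2}$$

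where $e_b$ is the pure strategy $b$. Throughout, $x(1)$ is fully mixed, and

$$1>\gamma_1\ge\gamma_2\ge\cdots,\qquad c_\gamma k^{-\beta}\le\gamma_k\le C_\gamma k^{-\beta}, \tag{3}$$

for constants $c_\gamma,C_\gamma>0$ and $0<\beta<1$.

**Algorithm 1** Reward-Inaction Learning

```
1: Give each agent i a fully mixed strategy x_i(1).
2: For k = 1, 2, ... do
3:    Each agent i independently draws a_i(k) from x_i(k).
4:    Each agent i observes its reward R_i(k).
5:    Each agent i applies (2).
6: End for
```

Let $\mathcal F_k$ be the history before round $k$. The letters $c$ and $C$ denote positive constants that may change between occurrences. The weight that $x_i(k)$ retains on $x_i(j)$ is

$$M_i(j,k)=\prod_{l=j}^{k-1}\big(1-\gamma_lR_i(l)\big).$$

Iterating (2) gives

$$x_i(k)=M_i(j,k)\,x_i(j)+W_i(j,k), \tag{4}$$

where $W_i(j,k)$ is a nonnegative vector. Both $M_i$ and $W_i$ depend only on the actions and rewards of rounds $j,\dots,k-1$.

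### B. ANALYSIS IN ARBITRARY REPEATED GAMES

The first lemma shows that an action cannot become very unlikely and then return.

*Lemma 1:* In Setting B or P, the following hold.

(a) There is $c>0$ such that $u_i(x(k))\ge c$ for all $i$ and $k$, almost surely.

(b) $\sum_{k\ge j}E[M_i(j,k)\mid\mathcal F_j]\le Cj$. Almost surely, for each $j$, $M_i(j,k)$ decays faster than every power of $k$.

(c) Almost surely, every action $b$ that agent $i$ plays infinitely often satisfies $x_{ib}(k)\ge k^{-3}$ for all large $k$.

*Proof:* Part (a) is immediate in Setting P. In Setting B, all agents update in the same rounds, so

$$x_i(k)=M x_i(1)+\sum_{a:\,u(a)>0}\omega_ae_{a_i}.$$

The coefficients $M$ and $\omega_a$ are nonnegative, sum to one, and do not depend on $i$. Since $u$ is multilinear and nonnegative,

$$u(x(k))\ge M^nu(x(1))+\sum_{a:\,u(a)>0}\omega_a^nu(a).$$

One coefficient is at least $1/(|A|+1)$, and $u(x(1))>0$. This proves (a).

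Successive conditioning and (a) give

$$E[M_i(j,k)\mid\mathcal F_j]\le\exp\Big(-c\sum_{l=j}^{k-1}\gamma_l\Big).$$

For $k>2j$ the right side is at most $\exp(-c'k^{1-\beta})$, with $c'>0$ independent of $j$. Summation gives the first claim of (b). Markov's inequality and the Borel–Cantelli lemma give the second.

If $b$ is not played in rounds $j,\dots,k-1$, then $x_{ib}(k)=M_i(j,k)x_{ib}(j)$. Decomposing according to the first play of $b$ and using (b),

$$P(b\text{ is played in some round }k\ge j\mid\mathcal F_j)\le Cj\,x_{ib}(j).$$

Hence the probability that $x_{ib}(j)<j^{-3}$ and that $b$ is played again is at most $Cj^{-2}$. The Borel–Cantelli lemma gives (c). ■

On the open simplex over $S_i$, define

$$\nu_i(dy)=\frac{dy}{\prod_{b\in S_i}y_b},$$

where $dy$ is Lebesgue measure in any $|S_i|-1$ of the coordinates. If $|S_i|=1$, this is a unit point mass. Let $\nu_S=\prod_i\nu_i$. For any reference actions $b_i\in S_i$, the measure $\nu_S$ is Lebesgue measure in the coordinates $\log(y_{ib}/y_{ib_i})$, $b\ne b_i$.

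*Lemma 2:* Run Algorithm 1 on $X_S$, in any game. If the law of the profile is at most $C\nu_S$ at one time, then it is at most $C\nu_S$ at every later time.

*Proof:* Fix an agent $i$, an action $b\in S_i$, and $h\in[0,1)$. In the coordinates $(y_{b'})_{b'\ne b}$,

$$y_b\,\nu_i(dy)=\prod_{b'\ne b}\frac{dy_{b'}}{y_{b'}}.$$

The map $y\mapsto(1-h)y+he_b$ multiplies each of these coordinates by $1-h$, which preserves the displayed measure. Its image is the part of the simplex where $y_b>h$. Thus, for $f\ge0$,

$$\int f\big((1-h)y+he_b\big)\,y_b\,\nu_i(dy)\le\int f(y)\,y_b\,\nu_i(dy). \tag{5}$$

Let $\Psi_{a,R}$ be the update (2) for a given joint action and reward vector, and put $y(a)=\prod_iy_{ia_i}$. Applying (5) to each agent gives

$$\int f(\Psi_{a,R}(y))\,y(a)\,\nu_S(dy)\le\int f(y)\,y(a)\,\nu_S(dy).$$

Integrate over $Q(dR\mid a)$ and sum over $a\in S$. Since $\sum_ay(a)=1$, one round maps $\nu_S$ to a measure that is at most $\nu_S$. ■

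The next lemma removes abandoned actions. It also lets us replace a fixed starting point by a random one.

*Lemma 3:* Assume Setting B or P. Fix $j$, a value of $x(j)$, a product set $S$, and $y\in X_S$. Let $P_x$ and $P_y$ be the laws of $(a(k),R(k))_{k\ge j}$ when the algorithm starts at time $j$ from $x(j)$ and from $y$, respectively. Let $E_S$ be the event that $a(k)\in S$ for all $k\ge j$.

Then $P_x(\,\cdot\cap E_S)$ is absolutely continuous with respect to $P_y$. Moreover, let $y(k)$ be computed from $y(j)=y$ with the same actions and rewards as $x(k)$, and put $\kappa=\min_{i,\,b\in S_i}y_{ib}$. On $E_S$,

$$|y_i(k)-x_i(k)|\le M_i(j,k),\qquad y_{ib}(k)\ge\kappa\,x_{ib}(k)\quad(b\in S_i). \tag{6}$$

*Proof:* Both inequalities follow from (4). On sequences with actions in $S$, the likelihood ratio up to round $k$ is

$$L_k=\prod_{l=j}^k\prod_i\frac{x_{i,a_i(l)}(l)}{y_{i,a_i(l)}(l)}.$$

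By (6),

$$\log L_k\le\frac1\kappa\sum_{l\ge j}\sum_i\frac{M_i(j,l)}{x_{i,a_i(l)}(l)}.$$

Under $P_x$, the summand indexed by $(l,i)$ has conditional mean $|A_i|M_i(j,l)$ given $\mathcal F_l$. By Lemma 1(b), the double sum has finite expectation. Hence $\sup_kL_k<\infty$ almost surely on $E_S$.

For every event $H$ that depends on finitely many rounds and every $N>0$,

$$P_x\big(H\cap E_S\cap\{\sup_kL_k\le N\}\big)\le N\,P_y(H).$$

The monotone class theorem extends this inequality to all events. If $P_y(H)=0$, letting $N\to\infty$ gives $P_x(H\cap E_S)=0$. ■

*Theorem 1:* Assume Setting B or P, and $0<\beta<1$.

(a) For every thin set $B$, the probability that $x(k)$ converges to a point of $B$ at a polynomial rate is zero.

(b) For every profile $p$ that is not pure, the probability that $|x(k)-p|=o\big((\log k)^{1-D}\big)$ is zero.

*Proof:* Let $\mathcal H$ denote the property in (a) or in (b), and suppose that it has positive probability.

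(i) *Reduction to a random start.* There are $S$ and $j$ for which the following hold together with positive probability:

* The sequence $x(\cdot)$ has property $\mathcal H$.
* Every action in every $S_i$ is played infinitely often.
* No other action is played from round $j$ on.

Condition on a history before round $j$ for which this probability remains positive, and take any $y\in X_S$. By (6) and Lemma 1(b), the coupled sequence $y(\cdot)$ also has property $\mathcal H$ on this event. By (6) and Lemma 1(c), it satisfies, for all large $k$,

$$y_{ib}(k)\ge k^{-4}\quad\text{for all }i\text{ and }b\in S_i. \tag{7}$$

By Lemma 3, these two properties together have positive $P_y$-probability. This is true for every $y\in X_S$. It therefore remains true if $y(j)$ is drawn from the normalized restriction of $\nu_S$ to a compact set of positive measure. We use this random start from now on.

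(ii) *A small-ball bound.* By Lemma 2, the law of $y(k)$ is at most $C\nu_S$ for all $k\ge j$. Let $F\subseteq S$ be a product set with $d=d(F)\ge1$. Let $p\in X_F$ have all its positive coordinates at least $\varepsilon$, and let $r\le\varepsilon/2$.

Use log-ratio coordinates with reference actions in $F$. If $|y(k)-p|\le r$, the $d$ coordinates belonging to $F$ lie in intervals of length $O(r/\varepsilon)$. Under (7), each of the remaining coordinates, at most $D-d$ in number, lies in $[-4\log k,4\log k]$. Thus, for large $k$,

$$P\big(|y(k)-p|\le r\text{ and (7) holds at time }k\big)\le C_\varepsilon\,r^d(\log k)^{D-d}. \tag{8}$$

(iii) *Contradiction in case (b).* The support $F$ of $p$ must lie in $S$, and $d\ge1$. Apply (8) with $r=\eta(\log k)^{1-D}$ for small $\eta>0$. The bound becomes $C_\varepsilon\eta^d(\log k)^{D(1-d)}\le C_\varepsilon\eta^d$. By Fatou's lemma, the event in (i) has probability at most $C_\varepsilon\eta^d$. Let $\eta\to0$.

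(iv) *Contradiction in case (a).* Let $B'$ be the set of points of $B\cap X_F$ whose positive coordinates are at least $\varepsilon$. By countable additivity, we can choose $F\subseteq S$, $\varepsilon$, $\theta>0$, and $k_0$ so that the following event $E$ has positive probability: the limit $y^\infty$ lies in $B'$, and both (7) and $|y(k)-y^\infty|\le k^{-\theta}$ hold for all $k\ge k_0$.

Since $B$ is thin, there is $s$ with $\dim_HB'<s<d$. For $p\in B'$ and small $r$, apply (8) with radius $2r$ at time $k=\lceil r^{-1/\theta}\rceil$. This gives

$$P\big(E\cap\{|y^\infty-p|\le r\}\big)\le Cr^d(\log(1/r))^{D-d}\le C'r^s.$$

The set $B'$ has covers by small balls centered in $B'$ whose radii satisfy that $\sum r^s$ is arbitrarily small. Hence $P(E)=0$, a contradiction. ■

### C. ANALYSIS IN COOPERATIVE AND POTENTIAL GAMES

This subsection assumes one of the following.

* **(H1)** Setting B, with $1/2<\beta<1$.
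* **(H2)** Setting P in a weighted potential game, with $2/3<\beta<1$.

Define

$$G_i(x)=\sum_bx_{ib}\big(\Phi(b,x_{-i})-\Phi(x)\big)^2,\qquad G=\sum_iG_i,$$

and write $\Phi_k=\Phi(x(k))$ and $g_k=G(x(k))$.

*Lemma 4:* There are $c_0>0$ and $\sigma>1-\beta$ such that, almost surely, for all large $j$ and all $k>j$,

$$\Phi_k-\Phi_j\ge c_0\sum_{l=j}^{k-1}\gamma_lg_l-j^{-\sigma}. \tag{9}$$

Under (H1), for every $s>0$ we also have

$$P\Big(\inf_ku(x(k))\le u(x(1))-s\Big)\le e^{-s/(2n\gamma_1)}. \tag{10}$$

*Proof:* We construct variables $\xi_k$, with $\mu_k=E[\xi_k\mid\mathcal F_k]$, and a constant $K$ such that

$$\mu_k\ge c\gamma_kg_k,\qquad E[\xi_k^2\mid\mathcal F_k]\le K\gamma_k\mu_k,\qquad|\xi_k|\le K\gamma_k. \tag{11}$$

Under (H1), let $\xi_k=\Phi_{k+1}-\Phi_k$. Write $u=\sum_{J\subseteq\{1,\dots,n\}}u_J$ for the orthogonal Efron–Stein decomposition under the product measure $x(k)$ [23, Ch. 8]. Here $u_J$ depends only on the coordinates in $J$ and has mean zero in each of them. Therefore

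$$\xi_k=R(k)\sum_{J\ne\emptyset}\gamma_k^{|J|}u_J(a(k)).$$

Since the conditional mean of $R(k)$ given $a(k)$ is $u(a(k))$, orthogonality gives

$$\mu_k=\sum_{J\ne\emptyset}\gamma_k^{|J|}\|u_J\|^2\ge\gamma_kg_k,$$

$$E[\xi_k^2\mid\mathcal F_k]\le\sum_{J\ne\emptyset}\gamma_k^{2|J|}\|u_J\|^2\le\gamma_k\mu_k.$$

Each agent's update changes $u$ by at most $\gamma_k$. Thus (11) holds with $K=n$.

Under (H2), let

$$\xi_k=\gamma_k\sum_iR_i(k)\big(\Phi(a_i(k),x_{-i}(k))-\Phi_k\big).$$

Then $\Phi_{k+1}-\Phi_k=\xi_k+O(\gamma_k^2)$ uniformly. The potential property gives $\mu_k=\gamma_k\sum_iw_iG_i(x(k))$, and Cauchy–Schwarz gives $E[\xi_k^2\mid\mathcal F_k]\le n\gamma_k^2g_k$. So (11) holds again.

Fix $j$ and put $\lambda=1/(2K\gamma_j)$. Since $e^{-v}\le1-v+v^2$ for $|v|\le1$, (11) gives

$$E[e^{-\lambda\xi_l}\mid\mathcal F_l]\le e^{-\lambda\mu_l/2}\qquad(l\ge j).$$

The maximal inequality for nonnegative supermartingales then yields

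$$P\Big(\exists k>j:\ \sum_{l=j}^{k-1}(\xi_l-\mu_l/2)\le-s\Big)\le e^{-s/(2K\gamma_j)}. \tag{12}$$

Under (H1), taking $j=1$ and letting the threshold increase to $s$ gives (10).

Next take $s=4K\gamma_j\log j$ in (12) and apply the Borel–Cantelli lemma. This gives (9) with an error $O(j^{-\beta}\log j)$ under (H1). Under (H2), the remainders add $O(\sum_{l\ge j}\gamma_l^2)=O(j^{1-2\beta})$. We may therefore choose $\sigma\in(1-\beta,\beta)$ under (H1), and $\sigma\in(1-\beta,2\beta-1)$ under (H2). ■

We use the Łojasiewicz gradient inequality [20]. It states that near any point $z^*$, a real-analytic function $U$ satisfies $\|\nabla U(z)\|^2\ge c|U(z)-U(z^*)|^q$ for some $c>0$ and $q<2$.

Substitute $x_{ib}=z_{ib}^2$. Then $\Phi$ becomes an analytic function on a product of unit spheres, and the squared norm of its gradient is $4G$. Cover the compact critical set by finitely many neighborhoods on which the inequality holds. We obtain a finite set $\Lambda$, an exponent $q\in(1,2)$, and $c>0$ such that

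$$G(x)\ge c\,\operatorname{dist}(\Phi(x),\Lambda)^q\quad\text{for all profiles }x. \tag{13}$$

*Theorem 2:* Assume (H1) or (H2). Then the following hold almost surely.

(a) The profile $x(k)$ converges to a limit $x^\infty$, with $|x(k)-x^\infty|=O(k^{-\theta})$ for a nonrandom $\theta>0$.

(b) The limit is flat. Under (H1), the common payoff of the joint actions in its support is positive.

(c) The limit is a Nash equilibrium of the game restricted to the actions played infinitely often.

Moreover, $P(x^\infty\in B)=0$ for every thin set $B$.

*Proof:* (i) *Convergence.* The sequence $\Phi_k$ is bounded. By (9), it converges to some $\Phi_\infty$, and the tails $T_j=\sum_{l\ge j}\gamma_lg_l$ are finite. Since $\sum\gamma_l=\infty$, we have $\liminf g_k=0$. Hence $\Phi_\infty\in\Lambda$ by (13), and $g_j\ge c|\Phi_\infty-\Phi_j|^q$ for large $j$.

Letting $k\to\infty$ in (9) gives $c_0T_j\le\Phi_\infty-\Phi_j+j^{-\sigma}$. For each large $j$, therefore, either $T_j\le2j^{-\sigma}/c_0$ or

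$$T_j-T_{j+1}=\gamma_jg_j\ge c\gamma_jT_j^q.$$

In the second case, convexity gives $T_{j+1}^{1-q}-T_j^{1-q}\ge c(q-1)\gamma_j$, unless $T_{j+1}=0$. On the block $[j,2j)$, either the first case occurs at least once or the second occurs throughout. Since $T_j$ is nonincreasing,

$$T_{2j}\le C\max\big\{j^{-\sigma},\ j^{-(1-\beta)/(q-1)}\big\}.$$

Both decay exponents exceed $1-\beta$. Thus $T_j=O(j^{-(1-\beta)-2\theta})$ for some nonrandom $\theta\in(0,\beta-1/2)$.

The conditional mean increment of $x_{ib}$ in round $l$ is

$$\gamma_lw_ix_{ib}(l)\big(\Phi(b,x_{-i}(l))-\Phi_l\big),$$

which is at most $w_i\gamma_l\sqrt{g_l}$ in absolute value. By Cauchy–Schwarz,

$$\sum_{l=j}^{2j}\gamma_l\sqrt{g_l}\le C\sqrt{j^{1-\beta}T_j}=O(j^{-\theta}).$$

The martingale part has increments at most $2\gamma_l$. By the maximal Azuma inequality, its largest displacement from time $j$ within $[j,2j]$ exceeds $j^{-\theta}$ with probability at most $2\exp(-cj^{2\beta-1-2\theta})$. Apply the Borel–Cantelli lemma and sum over dyadic blocks. This proves (a), and continuity gives $G(x^\infty)=0$.

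(ii) *Flatness.* By (a) and Theorem 1, the limit almost surely avoids any given thin set. Consider

$$B=\{x:\ G(x)=0\text{ and }x\text{ is not flat}\}.$$

If $x\in X_F$ and $G(x)=0$, then every derivative of $\Phi$ along $X_F$ vanishes at $x$. If $\Phi$ is not constant on $F$, one of these derivatives is a nonzero polynomial on the affine hull of $X_F$. Its zero set has dimension at most $d(F)-1$. So $B$ is thin, and $x^\infty$ is flat. Positivity follows from Lemma 1(a).

(iii) *Equilibrium.* Fix $i$ and $b$, and put $Y_k=x_{ib}(k)$. For $\kappa\in(0,1]$ and an integer $j_0$, let $H$ be the event that $Y_k\to0$ and

$$u_i(b,x_{-i}(k))-u_i(x(k))\ge\kappa\quad\text{for all }k\ge j_0. \tag{14}$$

If $b$ is a profitable deviation from $x^\infty$, then $x^\infty_{ib}=0$, because $G(x^\infty)=0$. So $H$ occurs for some rational $\kappa$ and some $j_0$. It suffices to show that $b$ is played finitely often on $H$.

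While the inequality in (14) holds, the increment of $Y_k$ has conditional mean at least $\kappa\gamma_kY_k$. Its conditional second moment is at most $\gamma_k^2Y_k$, and its size is at most $\gamma_k$. Hence, for $j\ge j_0$, the process $\exp(-\kappa Y_k/\gamma_j)$, $k\ge j$, stopped when that inequality first fails, is a supermartingale. It tends to 1 on $H$, so

$$P(H\mid\mathcal F_j)\le e^{-\kappa Y_j/\gamma_j}.$$

By Lévy's zero–one law, $Y_j/\gamma_j\to0$ almost surely on $H$.

Suppose that $b$ is played infinitely often on $H$. The conditional Borel–Cantelli lemma gives $\sum_kY_k=\infty$. By (14), the conditional probability of playing $b$ and receiving at least $\kappa/2$ is at least $\kappa Y_k/2$. This therefore happens infinitely often, and each occurrence gives $Y_{k+1}\ge\kappa\gamma_{k+1}/2$. That contradicts $Y_j/\gamma_j\to0$ and proves (c). ■

Two natural strengthenings are false. First, "flat" cannot be replaced by "pure". If $u\equiv1$, then $x(k)$ is a martingale, and its limit is fully mixed with positive probability when $\sum\gamma_k^2$ is small. Second, the restriction in (c) cannot be dropped. With these step sizes, even a single automaton may abandon its best action [19].

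## V. CONSEQUENCES FOR COOPERATIVE TASKS

In this section, $p_0$ is the probability that the initial profile assigns to the set of optimal joint actions.

### A. TASK 1: WIN–LOSE GAMES

*Corollary 1:* Assume (H1), and suppose that $u$ takes two values $u_-<u_+$. The limit is supported on optimal joint actions almost surely if $u_-=0$. In general, this holds with probability at least

$$1-\exp\Big(-\frac{p_0(u_+-u_-)}{2n\gamma_1}\Big).$$

*Proof:* By Theorem 2(b), the payoff on the support of the limit is a positive constant, equal to $u_-$ or $u_+$. This proves the first claim. Since $u(x(1))=u_-+p_0(u_+-u_-)$, the second follows from (10). ■

The winning set is arbitrary. In particular, the automata solve the game (1) almost surely, even when they start exactly at its degenerate equilibrium.

### B. TASK 2: LEARNING WITH THE MAXIMAL-REWARD INDICATOR

Let all agents observe a deterministic common reward $r(a)$. Following [2] and [3], each agent stores the largest reward seen so far. In (2), it uses $R(k)=1$ if $r(a(k))$ equals or exceeds this record, and $R(k)=0$ otherwise.

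*Corollary 2:* Let $1/2<\beta<1$. In every finite deterministic cooperative game, these learners converge almost surely at a polynomial rate. Every joint action in the support of the limit earns the largest reward ever observed. This reward is $\max_ar(a)$ with probability at least $1-e^{-p_0/(n\gamma_1)}$.

*Proof:* The record takes finitely many values, so it is eventually constant. Fix a time $j$ and a value $\ell$ of $r$. From $x(j)$, run an auxiliary process with the fixed feedback $\mathbf 1\{r(a)\ge\ell\}$ and the step sizes $\gamma_j,\gamma_{j+1},\dots$. It satisfies (H1). It can be coupled to agree with the actual process on the event that the record equals $\ell$ from time $j$ on.

There are countably many pairs $(j,\ell)$. Theorem 2 therefore shows that the actual process converges at a polynomial rate, and that $r$ is at least the final record on the support of the limit. Every joint action in that support is played infinitely often, so its reward equals the final record.

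Finally, $x_{ib}(k)\ge(1-\gamma_1)^{k-1}x_{ib}(1)$. The probability that no optimal joint action is ever played is thus at most

$$\exp\Big(-p_0\sum_{k\ge0}(1-\gamma_1)^{nk}\Big)\le e^{-p_0/(n\gamma_1)}.\qquad■$$

This is a global statement about the stochastic algorithm, and it places no condition on the components of the optimal joint actions.

### C. TASK 3: STOCHASTIC GAMES

Assign one automaton to each triple of agent, stage, and observation, and let $N$ be the number of automata. Before an episode, every automaton draws an action. Afterward, every automaton is updated with the episode's feedback, whether or not it was consulted. A joint action of the automata is then a deterministic joint policy.

*Corollary 3:* Consider a finite-horizon cooperative stochastic game.

(a) If the feedback is $(1+\text{return})/2$ and $2/3<\beta<1$, the strategies converge almost surely. All deterministic joint policies in the support of the limit have the same expected return.

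(b) Suppose that the return of each deterministic joint policy is nonrandom. If the feedback is the maximal-reward indicator and $1/2<\beta<1$, the limit is supported on optimal deterministic joint policies with probability at least $1-e^{-p_0/(N\gamma_1)}$.

*Proof:* The automata play a repeated common-payoff game with $N$ agents. In (a), the mean feedback is positive and is a potential, so Theorem 2 applies under (H2). In (b), apply Corollary 2. ■

## VI. CONCLUSION

Under (H1) or (H2), reward-inaction learners converge almost surely to a profile whose support has constant potential, however degenerate the other equilibria are. Overlapping optimal joint actions therefore do not prevent coordination.

The results are asymptotic. The exponent $\theta$ depends on the game, and $p_0$ can be exponentially small in the number of agents. The proof also depends on the eventual abandonment of very unlikely actions. It does not cover step sizes of order $1/k$, and it does not decide whether the deterministic replicator ODE has flat limits from almost every start in every cooperative game.
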